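# A Short Proof of the Algorithm-Dependent Bounds for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Tao, Song and Maybank showed that the shared parameter in multi-task learning (MTL) is stable without explicit regularization, provided that the feature vectors of the tasks reconstruct one another. Their two main theorems give stability of order $\mathcal O(1/n)$ for one task with $n$ examples, with an accompanying generalization bound, and stability of order $\mathcal O(1/T)$ for $T$ tasks together. We derive both theorems, with the original constants, from one comparison of slopes on the segment between two minimizers. The proof uses one-variable calculus and needs no Bregman divergence, decomposition of the objective or case analysis of the loss. It also makes explicit the $\mathcal O(\epsilon)$ term that arises when the reconstruction is approximate.

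## 1 Introduction

Multi-task learning trains several predictors together, so that the data of each task constrain the others. Liu et al. (2017a) quantified this effect for linear predictors that share a parameter. Suppose that every feature vector of one task is a combination, with bounded coefficients, of feature vectors observed in the other tasks. They proved that replacing one example of that task then changes its predictions very little, and deduced a generalization bound. They also proved that the change decays with the number of tasks when every task can reconstruct all of the features.

Their proof splits an auxiliary regularizer off the objective and compares the symmetrized Bregman divergences of the two. It bounds the smaller divergence separately for two forms of the loss and then solves a quadratic inequality. The argument is run a second time for the second theorem.

In this paper, we look only at the segment from the old minimizer to the new one. The old objective starts with a non-negative slope, and the new objective ends with a non-positive slope. The two slopes differ only through the exchanged examples. Hence the slope of the old objective can rise only slightly along the segment, which forces the predictions to move only slightly. Both theorems follow from this observation.

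### 1.1 Related Work

The model, the reconstruction assumption and the two theorems are due to Liu et al. (2017a), whose proof is the only one we know. We keep two of their steps: applying the Cauchy–Schwarz inequality to a reconstruction, and averaging reconstructions over tasks. Their approach was later adapted to transfer learning (Liu et al., 2017b) and to autoencoders (Le et al., 2018; Jarrett & van der Schaar, 2020).

Comparing the first-order conditions of two nearby convex problems is a classical technique. The closest instance we know is the sensitivity lemma of Chaudhuri et al. (2011, Lemma 1 of the arXiv version), and our slope comparison is a one-dimensional form of its proof. That lemma assumes strong convexity in the parameter, as does the stability bound for strongly convex problems of Shalev-Shwartz et al. (2010). The MTL objective can be flat in some directions and can have many minimizers, so we measure the movement of the predictions instead.

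The passage from uniform stability to generalization is due to Bousquet and Elisseeff (2002), and we include their short argument. Tail bounds with a better dependence on the stability parameter are now available (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026), but they are not needed here.

### 1.2 Main Contributions

1. We obtain both main results of Liu et al. (2017a), their Theorems 2 and 3, from one elementary proposition. Their Propositions 1 and 2 are included. Their Theorem 1 and Proposition 3 are separate statements that we do not treat.

2. The proof allows any convex parameter set, any choice among minimizers, and the replacement of an example that is itself used for reconstruction.

3. We give the error term for approximate reconstruction explicitly. Small examples show that such a term is necessary and that the leading constant of our proposition is optimal.

Section 2 fixes the setting, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

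## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. Task $t\in\{1,\dots,T\}$ has a domain $\mathcal Z_t\subseteq\mathcal H\times\{-1,+1\}$, whose feature vectors form the set $\mathcal X_t$. Its training sample $S_t$ consists of $n_t$ examples $z_{t,i}=(x_{t,i},y_{t,i})\in\mathcal Z_t$. We write $\mathbf S=(S_1,\dots,S_T)$.

The task-specific parameters $w_1,\dots,w_T\in\mathcal H$ are given and stay fixed when the sample changes, as in the proofs of Liu et al. (2017a); see Remark 3. The shared parameter ranges over a convex set $\Theta\subseteq\mathcal H$. The algorithm returns a minimizer $\theta_{\mathbf S}\in\Theta$ of

$$
F_{\mathbf S}(\theta)=\sum_{t=1}^T\frac1{n_t}\sum_{i=1}^{n_t}\ell\big(y_{t,i},\langle w_t+\theta,x_{t,i}\rangle\big). \tag{1}
$$

We omit the usual factor $1/T$, which does not affect the minimizers. A minimizer is assumed to exist but need not be unique. In probabilistic statements it is chosen measurably. The predictor for task $t$ is $h_{t,\mathbf S}(x)=\langle w_t+\theta_{\mathbf S},x\rangle$.

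The next two conditions are imposed for every $t$, every $(x,y)\in\mathcal Z_t$, and all $p,q$ in the interval $\{\langle w_t+\theta,x\rangle:\theta\in\Theta\}$ of possible predictions.

**Definition 1 (Strong convexity)** *The loss is $c$-strongly convex, where $c>0$, if it has a derivative $\ell'$ in its second argument and*

$$
\big(\ell'(y,p)-\ell'(y,q)\big)(p-q)\ge c(p-q)^2. \tag{2}
$$

**Definition 2 (Admissibility)** *The loss is $\sigma$-admissible, where $\sigma>0$, if*

$$
|\ell(y,p)-\ell(y,q)|\le\sigma|p-q|. \tag{3}
$$

Both conditions are assumed throughout.

## 3 Main Results

Let $B$ be a collection of training feature vectors, in which each position of the sample is used at most once. For $r>0$ and $\epsilon\ge0$, we say that $B$ *$(r,\epsilon)$-reconstructs* a set $\mathcal X\subseteq\mathcal H$ if every $x\in\mathcal X$ can be written as

$$
x=\sum_{b\in B}\alpha_b\,b+\eta,\qquad \sum_{b\in B}\alpha_b^2\le r^2,\qquad \|\eta\|\le\epsilon. \tag{4}
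$$

The assumption of Liu et al. (2017a) has two parts, one for each theorem.

**Assumption 1**

*(a) For a particular task $j$: some collection $B$ taken from the samples $S_t$, $t\ne j$, $(r,\epsilon)$-reconstructs $\mathcal X_j$.*

*(b) For all tasks: for every $t$, some collection $B_t$ taken from $S_t$ $(r,\epsilon)$-reconstructs $\mathcal X_1\cup\dots\cup\mathcal X_T$.*

### 3.1 Stability and Generalization Bounds

All of the stability bounds come from the following estimate.

**Proposition 1** *Let $\tilde{\mathbf S}$ be obtained from $\mathbf S$ by replacing one example of task $j$ with any element of $\mathcal Z_j$, and put $\Delta=\theta_{\tilde{\mathbf S}}-\theta_{\mathbf S}$. Let $B$ be a collection of feature vectors of $\mathbf S$, taken from tasks with at most $m$ examples each. If $B$ $(r,\epsilon)$-reconstructs a set $\mathcal X\supseteq\mathcal X_j$, then*

$$
\sup_{x\in\mathcal X}|\langle\Delta,x\rangle|\le\kappa+2\epsilon\|\Delta\|,\qquad\text{where }\ \kappa=\frac{2\sigma r^2m}{c\,n_j}.
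$$

The proof is in Section 4.2.

**Theorem 1 (Main result one; Liu et al., 2017a, Theorem 2)** *Fix the samples of the tasks other than $j$, let Assumption 1(a) hold, and put $m=\max_{t\ne j}n_t$. If $\epsilon>0$, let $R$ bound the distance that $\theta_{\mathbf S}$ can move when one example of task $j$ is replaced, for instance $R=\operatorname{diam}\Theta$. If $\epsilon=0$, no such bound is needed and $R\epsilon$ means $0$. Set*

$$
\beta=\frac{2\sigma^2r^2m}{c\,n_j}+2\sigma R\epsilon.
$$

*(i) If $\mathbf S$ and $\tilde{\mathbf S}$ differ in one example of task $j$, then for every $(x,y)\in\mathcal Z_j$,*

$$
\big|\ell(y,h_{j,\tilde{\mathbf S}}(x))-\ell(y,h_{j,\mathbf S}(x))\big|
\le\sigma\sup_{u\in\mathcal X_j}\big|h_{j,\tilde{\mathbf S}}(u)-h_{j,\mathbf S}(u)\big|\le\beta.
$$

*In the form used by Liu et al., this bound reads*

$$
\beta=\frac{\sigma rm}{2c}\left(\sqrt{\Big(\frac{2\sigma r}{n_j}\Big)^2+\frac{4cE_\epsilon}{n_jm}}+\frac{2\sigma r}{n_j}\right), \tag{5}
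$$

*where $E_\epsilon=4\sigma R\epsilon(1+2R\epsilon/\kappa)$ is $\mathcal O(\epsilon)$ as $\epsilon\to0$ with the other parameters fixed.*

*(ii) Suppose also that the loss takes values in $[0,M]$ and that $S_j$ is drawn i.i.d. from a distribution $\mu_j$ on $\mathcal Z_j$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbb E_{(x,y)\sim\mu_j}\ell(y,h_{j,\mathbf S}(x))-\frac1{n_j}\sum_{i=1}^{n_j}\ell(y_{j,i},h_{j,\mathbf S}(x_{j,i}))
\le\beta+(2n_j\beta+M)\sqrt{\frac{\log(1/\delta)}{2n_j}}.
$$

*For $\epsilon=0$, the right-hand side is*

$$
\frac{2\sigma^2r^2m}{c\,n_j}+\Big(\frac{4\sigma^2r^2m}{c}+M\Big)\sqrt{\frac{\log(1/\delta)}{2n_j}}.
$$

The proof is in Section 4.3. If the other samples are random and independent of $S_j$, part (ii) applies conditionally on any realization that satisfies Assumption 1(a).

**Remark 1** *Liu et al. write an unspecified $\mathcal O(\epsilon)$ in place of $E_\epsilon$. The bound $R$ is implicit in their inequality (8), where $\langle\Delta,\eta\rangle$ is treated as $\mathcal O(\epsilon)$. We have $E_\epsilon\le8\sigma R\epsilon$ whenever $2R\epsilon\le\kappa$. Without such a restriction, the hidden constant must depend on $n_j$, because for fixed $\epsilon>0$ the change in loss need not tend to zero (Example 2 in Section 4.5). The last step of the original proof omits the residual $\eta$ of the test point, which is the source of this effect.*

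**Theorem 2 (Main result two; Liu et al., 2017a, Theorem 3)** *Let $n_1=\dots=n_T=n$, and let $\mathbf S$ satisfy Assumption 1(b) with $\epsilon=0$. If $\tilde{\mathbf S}$ is obtained by replacing any one example with another from the same task, then*

$$
\sup_{x\in\mathcal X_1\cup\dots\cup\mathcal X_T}\big|\langle\theta_{\tilde{\mathbf S}}-\theta_{\mathbf S},x\rangle\big|\le\frac{2\sigma r^2}{cT}.
$$

The proof is in Section 4.4.

**Remark 2** *The replaced example may belong to some $B_t$, and $\tilde{\mathbf S}$ need not satisfy Assumption 1. The original argument, at its inequality (9), needs the reconstructing examples to occur in both objectives. Ours uses the curvature of $F_{\mathbf S}$ alone, so this case requires no separate treatment.*

**Remark 3** *In two places we follow the proofs of Liu et al. where their statements could be read differently. First, all of the $w_t$ are fixed; their Theorem 2 is obtained by taking $w_j=0$. Second, $B_t$ is taken from $S_t$, as in their Assumption 1 and their proof, although the statement of their Theorem 3 places it outside $S_t$. Examples 3 and 4 show that the bounds are false under the alternative readings.*

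## 4 Proof

### 4.1 Used Tools

Beyond elementary inequalities, we use one external result, and only for Theorem 1(ii).

**Theorem 3 (Bounded differences; McDiarmid, 1989)** *Let $\Phi$ be a measurable real function of $n$ independent random variables that changes by at most $a$ when one variable is changed. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Phi\le\mathbb E\Phi+a\sqrt{n\log(1/\delta)/2}.
$$

### 4.2 Proof of Proposition 1

Put $D=\sup_{x\in\mathcal X}|\langle\Delta,x\rangle|$ and $Q=\sum_{b\in B}\langle\Delta,b\rangle^2$. By (4) and the Cauchy–Schwarz inequality,

$$
D\le r\sqrt Q+\epsilon\|\Delta\|<\infty. \tag{6}
$$

For $s\in[0,1]$, let

$$
\varphi(s)=F_{\mathbf S}(\theta_{\mathbf S}+s\Delta),\qquad \psi(s)=F_{\tilde{\mathbf S}}(\theta_{\mathbf S}+s\Delta).
$$

The function $\varphi$ is smallest at $0$ and $\psi$ is smallest at $1$, so $\psi'(1)\le0\le\varphi'(0)$.

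The prediction $p(s)$ on an example $(x,y)$ of task $t$ moves with constant velocity $\langle\Delta,x\rangle$. The example therefore contributes $\ell'(y,p(s))\langle\Delta,x\rangle/n_t$ to the slope. By (2), this contribution rises by at least $c\langle\Delta,x\rangle^2/n_t$ from $s=0$ to $s=1$. By (3), its absolute value is at most $\sigma|\langle\Delta,x\rangle|/n_t$. Hence

$$
\frac{c}{m}\,Q\ \le\ \varphi'(1)-\varphi'(0)\ \le\ \varphi'(1)-\psi'(1)\ \le\ \frac{2\sigma}{n_j}\,D. \tag{7}
$$

The first inequality keeps only the rises of the examples in $B$. The last holds because all but the two exchanged examples cancel in $\varphi-\psi$.

Thus $r^2Q\le\kappa D$, and (6) gives

$$
D\le\sqrt{\kappa D}+\epsilon\|\Delta\|\le\frac{\kappa+D}{2}+\epsilon\|\Delta\|,
$$

that is, $D\le\kappa+2\epsilon\|\Delta\|$. $\square$

### 4.3 Proof of Theorem 1

(i) We have $h_{j,\tilde{\mathbf S}}(u)-h_{j,\mathbf S}(u)=\langle\Delta,u\rangle$ and $\beta=\sigma(\kappa+2R\epsilon)$. The two inequalities are therefore (3) and Proposition 1 with $\mathcal X=\mathcal X_j$. The right-hand side of (5) equals

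$$
\sigma\left(\frac\kappa2+\sqrt{\frac{\kappa^2}4+\frac{\kappa E_\epsilon}{2\sigma}}\right),
$$

and the expression under the root is $(\kappa/2+2R\epsilon)^2$. This proves (5).

(ii) We follow Bousquet and Elisseeff (2002). Write $n=n_j$ and $S=S_j=(z_1,\dots,z_n)$. Let $L(S,z)$ be the loss at $z$ of the predictor learned for task $j$, and let

$$
\Phi(S)=\mathbb E_{z\sim\mu_j}L(S,z)-\frac1n\sum_{i=1}^nL(S,z_i).
$$

Draw $z\sim\mu_j$ independently of $S$, and let $S^i$ be $S$ with $z_i$ replaced by $z$. The pairs $(S,z_i)$ and $(S^i,z)$ have the same distribution, so (i) gives

$$
\mathbb E\Phi=\frac1n\sum_{i=1}^n\mathbb E\big[L(S,z)-L(S^i,z)\big]\le\beta.
$$

Replacing $z_i$ changes $\mathbb E_zL(S,z)$ by at most $\beta$, each $L(S,z_k)$ with $k\ne i$ by at most $\beta$, and $L(S,z_i)$ by at most $M$. So $\Phi$ changes by at most $2\beta+M/n$, and Theorem 3 gives the bound. $\square$

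### 4.4 Proof of Theorem 2

Let $B$ consist of $B_1,\dots,B_T$ together; they occupy disjoint positions in the sample. Averaging the $T$ representations of a feature vector expresses it in terms of $B$, with squared coefficients summing to at most $T\cdot r^2/T^2$. Thus $B$ $(r/\sqrt T,0)$-reconstructs $\mathcal X_1\cup\dots\cup\mathcal X_T$. Proposition 1 with $m=n_j=n$ gives the bound $2\sigma r^2/(cT)$. $\square$

### 4.5 Examples

The proofs above do not depend on this subsection, which shows the limits of the statements.

Take $\mathcal H=\mathbb R$, $\Theta=[-U,U]$, $w_t=0$ and $\ell(y,p)=(p-y)^2$. For features in $[0,1]$, we may take $c=2$ and $\sigma=2(1+U)$. Task 1 has feature set $\{0,a\}$. Its sample consists of $n-1$ copies of $(0,1)$ and one example $(a,1)$, which is replaced by $(a,-1)$. Task 2 has the examples $(b,1)$ and $(b,-1)$, so $m=2$. Up to an additive constant, the two objectives are

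$$
\frac{(a\theta\mp1)^2}{n}+b^2\theta^2.
$$

As before, $D$ denotes the largest change in a prediction.

**Example 1 (The constant in $\kappa$ is optimal).** Let $a=b=1$ and $U=1/n$. Assumption 1(a) holds with $r^2=1/2$ and $\epsilon=0$. The minimizers are $\pm1/(n+1)$, so $D=2/(n+1)$, while $\kappa=2(n+1)/n^2$. Hence $D/\kappa\to1$.

**Example 2 (The reconstruction error persists).** Let $a=\epsilon\in(0,1]$, $b=0$ and $U=r=1$. Assumption 1(a) holds, and the minimizers are $\pm1$. For every $n$, the loss at $(\epsilon,1)$ changes by $4\epsilon$. If $E_\epsilon$ were bounded independently of $n$, the right-hand side of (5) would tend to zero, which is impossible.

**Example 3 (The $w_t$ cannot be freely relearned).** Let $a=b=U=1$. Keep $w_1=0$, but minimize over $w_2\in[-1,1]$ as well as $\theta$; the loss remains admissible with $\sigma=6$. The minimizers have $w_2=-\theta$ and $\theta=\pm1$. So $D=2$ for every $n$, although the reconstruction is exact.

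**Example 4 ($B_t$ must come from task $t$).** Let $a=b=U=1$ and $n=2$, and add $T-2$ tasks whose features are all zero. For every $t$, the feature $1$ occurs outside $S_t$ and $(1,0)$-reconstructs all of the features. The minimizers are $\pm1/3$, so $D=2/3$ for every $T$.

## 5 Conclusions

Both main theorems of Liu et al. (2017a) follow from the chain of inequalities (7). Strong convexity makes the slope rise quadratically in the movement of the predictions, while one exchanged example can account only for a linear rise. Reconstruction carries the resulting bound from the training features to the whole domain. The theorem for $T$ tasks is the same estimate with $r$ replaced by $r/\sqrt T$.

Example 3 shows that the task-specific parameters need some restriction. A natural further question is how weakly they can be constrained, when learned jointly with $\theta$, while retaining stability of order $\mathcal O(1/n_j)$.
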